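\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Pro{\mathbb{P}}
\newcommand\G{\mathbb{G}}
\newcommand\one{\mathbf{1}}
\newcommand\veps{\varepsilon}
\newcommand\calA{\mathcal{A}}
\newcommand\calC{\mathcal{C}}
\newcommand\calE{\mathcal{E}}
\newcommand\calF{\mathcal{F}}
\newcommand\calK{\mathcal{K}}
\newcommand\calP{\mathcal{P}}
\newcommand\calR{\mathcal{R}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Extremes of critical BINAR processes]
{Limit theorems for the extremes of critical bifurcating integer-valued autoregressive processes}
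\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We investigate the extreme values of bifurcating integer-valued autoregressive processes whose two offspring means are equal to one. For non-degenerate offspring laws and i.i.d.\ immigration, all with exponential moments, we prove that the largest count of a generation, suitably normalized, has a randomly shifted Gumbel limit on non-extinction, and we identify the limiting extremal process. When the immigration can vanish, we also obtain the limit law of the first generation containing a zero count, as the initial count goes to infinity. The fluctuations are of the same type as for a Gaussian branching random walk, but the logarithmic corrections are not universal: they depend explicitly on the mean immigration and on the third moments of the offspring. The proofs rest on a Gaussian replacement performed on one dyadic block of generations at a time.
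\end{abstract}

\maketitle

\section{Introduction}

Bifurcating integer-valued autoregressive (BINAR) processes were introduced by Blandin \cite{Blandin} to describe a count, such as the number of parasites in a cell, in a population of dividing cells. They combine the bifurcating autoregression of Cowan and Staudte \cite{CS} with the integer-valued autoregression of McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AA}. They are close relatives of the host-parasite models of Kimmel \cite{Kimmel} and Bansaye \cite{Ban08,Ban09}.

In this model, cell $u$ divides into cells $2u$ and $2u+1$, and the counts satisfy
\begin{equation*}
\begin{cases}
X_{2u} &= a\circ X_u+\veps_{2u},\\
X_{2u+1} &= b\circ X_u+\veps_{2u+1}.
\end{cases}
\end{equation*}
Here $a\circ X_u$ and $b\circ X_u$ are sums of $X_u$ independent offspring variables with means $a$ and $b$, and $(\veps_{2u},\veps_{2u+1})$ is an immigration. The limit theorems of \cite{Blandin} require that $\max(a,b)<1$. Like those of Guyon \cite{Guyon} and Bercu et al.\ \cite{BSG}, they concern averages over the tree. This leaves out the critical case $a=b=1$, in which the parasites multiply at the same pace as their hosts. That case is the natural model for a neutral element which is copied once per cell cycle and then shared at random, such as extrachromosomal DNA \cite{Lange}. Averages also leave out two basic questions. How infected is the most infected cell? Starting from one heavily infected cell, when does the first parasite-free cell appear?

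Our aim is to answer both questions in the critical case, for non-degenerate offspring laws and i.i.d.\ immigration with exponential moments. Suppose, for this paragraph only, that the two offspring laws have the same variance $\sigma^2$ and the same third centered moment $\mu$, and that the two immigrations have the same mean $c$. Let
\begin{equation}\label{betasym}
\beta=\frac{2c}{\sigma^2}-\frac12+\Bigl(\frac{2\mu}{3\sigma^4}-1\Bigr)\log 2 .
\end{equation}
If $M_n$ is the largest count of generation $n$, we prove that, on non-extinction,
$$\frac{2M_n}{\sigma^2n}-n\log2+\Bigl(\frac32-\beta\Bigr)\log n$$
converges in law to a randomly shifted Gumbel variable. If the immigration can vanish and the ancestor carries $x$ parasites, we prove that the first parasite-free cell appears in generation
$$\sqrt{\frac{2x}{\sigma^2\log2}}+\Bigl(\frac32+\beta\Bigr)\frac{\log x}{4\log2}+O_{\Pro}(1),$$
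and we give the asymptotic law of the last term as $x\to\infty$.

Two lines of earlier work are close to ours. The first concerns branching random walks. The coefficient $3/2$ goes back to Bramson \cite{Bramson}, the limit law of the maximum is due to A\"id\'ekon \cite{Aidekon}, and that of the extremal process to Madaule \cite{Madaule}. We use these results, with the tail bounds of \cite{Mallein}, as inputs. The second concerns simple random walk on a tree, whose edge crossing numbers form a critical BINAR process with geometric offspring and no immigration. The largest local times of this walk were studied by Abe \cite{Abe}, Biskup and Louidor \cite{BL} and Abe and Biskup \cite{AB}. The appearance of a zero is the cover time problem. After \cite{Aldous,DZ,BRZ}, its limit law was found by Cortines, Louidor and Saglietti \cite{CLS} and by Dembo, Rosen and Zeitouni \cite{DRZ}. The sharp results for the walk rely on exact representations of its local times by Bessel processes or Gaussian fields, which are not available for a general offspring law. Moreover, the last term of \eqref{betasym} vanishes for the geometric law, so it cannot be seen in those works. The two parts of \eqref{betasym} have separate precursors. The first two terms match the effect of the dimension on the maximal modulus of branching Brownian motion, see Kim, Lubetzky and Zeitouni \cite{KLZ}. A third moment correction appears in the large deviations of a single critical Galton--Watson process, see Nagaev and Vakhtel \cite{NV}.

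We use no exact representation. Instead, we replace the increments of $2\sqrt{X_u}$ by Gaussian ones, in the spirit of Lindeberg's method, between generations $k$ and $2k$ for each dyadic $k$. For the cells which matter, each replacement amounts to a deterministic shift, up to a summable error. The other cells have a stretched exponentially small weight, so that no new barrier estimate is needed. For the first parasite-free cell, the blocks are counted backwards from the last generation.

Section 2 introduces the model and the hypotheses. Section 3 recalls what we need about branching random walks, and Section 4 builds the coupling. The main results are stated in Section 5, and the remaining sections contain the proofs.

\section{Critical bifurcating integer-valued autoregressive processes}

Let $X_1$ be a deterministic nonnegative integer and let, for all $u\geq1$,
\begin{equation}\label{model}
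X_{2u}=\sum_{i=1}^{X_u}Y_{u,i}+\veps_{2u},\qquad X_{2u+1}=\sum_{i=1}^{X_u}Z_{u,i}+\veps_{2u+1}.
\end{equation}
The pairs $(Y_{u,i},Z_{u,i})$ are i.i.d.\ copies of a pair $(Y,Z)$ of nonnegative integer-valued variables. The pairs $(\veps_{2u},\veps_{2u+1})$ are i.i.d., nonnegative integer-valued and independent of the offspring. The two components of each pair may be dependent. We write $a,b$ for the means of $Y,Z$, $\sigma_a^2,\sigma_b^2$ for their variances, $\mu_a,\mu_b$ for their third centered moments, and $\Gamma$ for the covariance matrix of $(Y,Z)$. The means of $\veps_2,\veps_3$ are $c,d$. Our hypotheses are the following.
\begin{itemize}
\item[\textbf{(H.1)}] $a=b=1$, $\sigma_a^2>0$ and $\sigma_b^2>0$.
\item[\textbf{(H.2)}] $\E[\exp(\lambda(Y+Z+\veps_2+\veps_3))]<\infty$ for some $\lambda>0$.
\item[\textbf{(H.3)}] $\Pro(\veps_2=0)+\Pro(\veps_3=0)>0$.
\end{itemize}
Hypotheses (H.1) and (H.2) are in force throughout the paper. Hypothesis (H.3) is only used for the first parasite-free cell, where it is clearly necessary.

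The $n$-th generation is $\G_n=\{2^n,\dots,2^{n+1}-1\}$. For $u\in\G_n$ and $j\leq n$, we write $|u|=n$, and $u_j$ is the ancestor of $u$ in $\G_j$. We shall study
$$M_n=\max_{u\in\G_n}X_u\qquad\text{and}\qquad \tau=\inf\{n\geq0:\ X_u=0\text{ for some }u\in\G_n\}.$$
The non-extinction event is $\Omega_*=\{M_n>0\text{ infinitely often}\}$. It has probability one if $c+d>0$. Otherwise it is the survival event of a Galton--Watson process with mean $2$, and it has positive probability as soon as $X_1\geq1$.

Consider the even convex function
$$\Lambda(\lambda)=\log\bigl(e^{\lambda^2\sigma_a^2/2}+e^{\lambda^2\sigma_b^2/2}\bigr).$$
On $[0,\infty)$, the function $\lambda\Lambda'(\lambda)-\Lambda(\lambda)$ increases from $-\log2$ to infinity. Let $\theta$ be its zero and set
$$L=\Lambda(\theta),\quad \pi_a=e^{\theta^2\sigma_a^2/2-L},\quad \pi_b=1-\pi_a,\quad s^2=\pi_a\sigma_a^2+\pi_b\sigma_b^2,\quad v=\theta s^2 .$$
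Then $v=\Lambda'(\theta)$ and $L=\theta v>\log2$. Finally, let
\begin{equation}\label{beta}
\beta=-\frac12+\frac{\pi_a}{s^2}\Bigl(2c+\theta^2\Bigl(\frac{\mu_a}3-\frac{\sigma_a^4}2\Bigr)\Bigr)+\frac{\pi_b}{s^2}\Bigl(2d+\theta^2\Bigl(\frac{\mu_b}3-\frac{\sigma_b^4}2\Bigr)\Bigr).
\end{equation}
In the symmetric case, $\theta^2\sigma^2=L=2\log2$ and \eqref{beta} reduces to \eqref{betasym}. The letters $C$ and $\gamma$ stand for large and small positive constants. They depend on the offspring and immigration laws and may change from line to line.

\section{The associated branching random walk}

Let $(\xi_{2u},\xi_{2u+1})_{u\geq1}$ be i.i.d.\ with law $\mathcal N(0,\Gamma)$. Let $S_1=0$, and $S_w=S_u+\xi_w$ if $w$ is a daughter of $u$. Set
$$V(u)=L|u|-\theta S_u,\qquad t_n=\frac32\log(n+1),\qquad F_n(x)=\Pro\Bigl(\min_{u\in\G_n}V(u)\leq x\Bigr).$$
For $1/2\leq p\leq2$, let $I(p)=\Lambda(p\theta)-pL$. Since $I(1)=I'(1)=0$, we have
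\begin{equation}\label{I}
\E\Bigl[\sum_{u\in\G_n}e^{-pV(u)}\Bigr]=e^{nI(p)}\qquad\text{and}\qquad 0\leq I(p)\leq C(p-1)^2 .
\end{equation}
Thus $V$ is a non-lattice binary branching random walk in the boundary case, with all exponential moments. The following three facts are known.

\smallskip
\noindent\textbf{(G.1)} (\cite{BK,Aidekon} and \cite{DL}.) The derivative martingale $\sum_{u\in\G_n}V(u)e^{-V(u)}$ converges a.s.\ to a limit $D\in(0,\infty)$. If $D_w$ is the same limit for the subtree rooted at $w$, then $D=\sum_{w\in\G_k}e^{-V(w)}D_w$ for all $k$. For some $c_1>0$,
$$\varphi(x):=1-\E[e^{-xD}]\sim c_1x\log(1/x)\qquad\text{as }x\to0 .$$

\noindent\textbf{(G.2)} (\cite[Theorem 4.1 and Lemma 4.2]{Mallein}.) Let $\Psi(y)=(1+y_+)e^{-y}$, a decreasing function. Then $F_n(t_n-y)\leq C\Psi(y)$ for all $n\geq0$ and $y\in\R$, and $F_n(t_n-y)\geq\gamma e^{-y}$ for all $n\geq1$ and $0\leq y\leq\sqrt n$.

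\smallskip
\noindent\textbf{(G.3)} (\cite{Aidekon} and \cite[Theorem 1.1]{Madaule}.) There are a constant $C_*>0$ and a point process $\calK$ whose largest atom is $0$, both depending only on $\Gamma$, with the following property. For $w\geq0$, let $\calP(w)$ be obtained from a Poisson process with intensity $C_*we^{-x}dx$ by replacing each atom $x$ with an independent copy of $\calK$ translated by $x$. If $w$ is random, this construction is performed conditionally on $w$. Then $\sum_{u\in\G_n}\delta_{t_n-V(u)}$ converges in law to $\calP(D)$ for the vague topology.

\smallskip
For a measurable function $g:\R\to[0,1]$, define
$$T_ng(x)=1-\E\Bigl[\prod_{u\in\G_n}\bigl(1-g(x-V(u))\bigr)\Bigr].$$
The operators $T_n$ form a semigroup which commutes with translations, and $F_n=T_n\one_{[0,\infty)}$. Moreover, for $[0,1]$-valued functions $g,g_1,g_2,\dots$,
\begin{equation}\label{subadd}
T_ng(x)\leq\E\Bigl[\sum_{u\in\G_n}g(x-V(u))\Bigr],\qquad g\leq\sum_ig_i\ \Longrightarrow\ T_ng\leq\sum_iT_ng_i .
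\end{equation}
Both are union bounds, since $T_ng(x)$ is the probability that some cell is marked when each $u$ is marked independently with probability $g(x-V(u))$.

Let $\calC$ be the set of nondecreasing functions $g:\R\to[0,1]$ which vanish on a left half-line. The process $\calP(D)$ has no fixed atom and, by (G.2), no atom escapes to $+\infty$ in (G.3). Hence, if $g\in\calC$ and $z_n\to z$,
\begin{equation}\label{Tlim}
\lim_{n\to\infty}T_ng(t_n+z_n)=\varphi\bigl(J(g)e^z\bigr),
\end{equation}
where
\begin{equation}\label{J}
C_*\int_\R g(x)e^{-x}dx\leq J(g):=C_*\int_\R\Bigl(1-\E\Bigl[\prod_{y\in\calK}(1-g(x+y))\Bigr]\Bigr)e^{-x}dx<\infty .
\end{equation}

\section{A coupling approach}

The right scale for our problem is $R_u=2\sqrt{X_u}$, which takes its values in $\calR=\{2\sqrt x:x\in\N\}$. We write $\Pro_r$ and $\E_r$ when $R_1=r$, and we let $\Delta_i=R_i-R_1$ for $i=2,3$.

\begin{Lem}\label{onestep}
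Assume \textup{(H.1)} and \textup{(H.2)}, and let $i\in\{2,3\}$.
\begin{itemize}
\item[(i)] For all $r\in\calR$ and $y\geq0$, $\Pro_r(|\Delta_i|>y)\leq Ce^{-\gamma y^2}$.
\item[(ii)] There is a continuous odd function $\kappa$, with $\kappa(\theta)=\beta v$, such that, uniformly for $r\geq2$ and for $\lambda$ in a bounded set,
$$\E_r\bigl[e^{\lambda\Delta_2}+e^{\lambda\Delta_3}\bigr]=\exp\Bigl(\Lambda(\lambda)+\frac{\kappa(\lambda)}r+O(r^{-2})\Bigr).$$
\item[(iii)] For each $r\geq2$, one can couple $(\Delta_2,\Delta_3)$ with a vector $(\xi_2,\xi_3)$ of law $\mathcal N(0,\Gamma)$ so that, for all $y\geq0$,
$$\Pro_r\bigl(r|\Delta_i-\xi_i|>C\log r+y\bigr)\leq Ce^{-\gamma y}.$$
\end{itemize}
\end{Lem}

We can now build $(R_u)$ and $(S_u)$ together. Let $\calF_n=\sigma(R_u,S_u:|u|\leq n)$. Given $\calF_n$, independently for each $u\in\G_n$, we draw the increments of $R$ and $S$ from $u$ to its daughters according to the coupling of (iii) with $r=R_u$. When $R_u=0$, we use the independent coupling. This does not change the law of $(X_u)$, so it is enough to prove our results for this construction. For each $n$, the vectors $(\xi_{2u},\xi_{2u+1})$ with $|u|\geq n$ are i.i.d.\ and independent of $\calF_n$. In particular, the variables $D_w$, $w\in\G_n$, are i.i.d.\ and independent of $\calF_n$.

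\section{Main results}

We begin with three estimates, all under (H.1) and (H.2). The sign $\omega\in\{-1,1\}$ indicates whether the counts go down or up.

\begin{Lem}\label{rough}
For all $r\in\calR$, $m\geq1$ and $1/2\leq p\leq2$,
\begin{equation}\label{rough1}
\E_r\Bigl[\sum_{w\in\G_m}e^{p(\omega\theta(R_w-r)-mL)}\Bigr]\leq e^{mI(p)+C\sqrt m}.
\end{equation}
In addition, for $1\leq m\leq k$,
\begin{equation}\label{rough2}
\E_r\Bigl[\sum_{w\in\G_m}e^{\omega\theta(R_w-r)-mL}\,\one_{\{|R_w-r-\omega vm|\geq k^{4/5}/2\}}\Bigr]\leq Ce^{-\gamma k^{3/5}},
\end{equation}
and the same bound holds with $S_w$ in place of $R_w-r$.
\end{Lem}

The next proposition is the key step. Throughout the proofs, we let $\delta_k=k^{-1/10}$ and $\bar\delta_k=\sum_{j\geq0}\delta_{2^jk}=O(\delta_k)$.

\begin{Prop}\label{block}
Let $k$ be large enough and $1\leq m\leq k$. Let $\bar r=vk$ if $\omega=1$ and $\bar r=v(k+m)$ if $\omega=-1$. Let $r\in\calR$ satisfy $|r-\bar r|\leq2k^{4/5}$, and set, for $w\in\G_m$,
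$$\calE(w)=\theta(R_w-r-S_w)-\beta\log(1+m/k).$$
Then
$$\E_r\Bigl[\sum_{w\in\G_m}e^{-mL}\bigl(e^{\omega\theta(R_w-r)}+e^{\omega\theta S_w}\bigr)\one_{\{|\calE(w)|>\delta_k\}}\Bigr]\leq C\exp(-k^{1/10}).$$
\end{Prop}

\begin{Lem}\label{cross}
For all $r\in\calR$ with $r>0$,
\begin{equation}\label{up}
\Pro_r\Bigl(\max_{u\in\G_n}R_u\geq vn-C\log^2n\text{ for infinitely many }n\Bigr)\geq\gamma .
\end{equation}
If \textup{(H.3)} also holds, then for all $r\in\calR$,
\begin{equation}\label{down}
\Pro_r\bigl(\tau\leq r/v+C\log^2(r+2)\bigr)\geq\gamma .
\end{equation}
\end{Lem}

Our first theorem describes the most infected cells. For $n\geq1$ and $u\in\G_n$, let
$$U(u)=Ln+\beta\log n-2\theta\sqrt{X_u},\qquad \widetilde X_u=\frac{2X_u}{s^2n}-\frac{Ln}2+\Bigl(\frac32-\beta\Bigr)\log n .$$

\begin{Theo}\label{thmax}
Assume \textup{(H.1)} and \textup{(H.2)}, and fix $X_1$. Then
\begin{equation}\label{shift}
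\lim_{n\to\infty}\sum_{u\in\G_n}U(u)e^{-U(u)}=W\qquad\text{in probability},
\end{equation}
where $0\leq W<\infty$ and $\{W>0\}=\Omega_*$ a.s. For all $y\in\R$,
\begin{equation}\label{gumbel}
\lim_{n\to\infty}\Pro\Bigl(\frac{2M_n}{s^2n}-\frac{Ln}2+\Bigl(\frac32-\beta\Bigr)\log n\leq y\Bigr)=\E\bigl[\exp(-C_*We^{-y})\bigr].
\end{equation}
Moreover, the point process $\sum_{u\in\G_n}\delta_{\widetilde X_u}$ converges in law to $\calP(W)$ for the vague topology.
\end{Theo}

Our second theorem describes the first parasite-free cell. We write $\tau_x$ for $\tau$ when $X_1=x$, and
$$\nu(x)=\frac{2\sqrt x}v+\frac1L\Bigl(\frac32+\beta\Bigr)\log\frac{2\sqrt x}v .$$

\begin{Theo}\label{thzero}
Assume \textup{(H.1)} to \textup{(H.3)}. There is a constant $C_0\in(0,\infty)$, depending on the offspring and immigration laws, such that
$$\lim_{x\to\infty}\ \sup_{n\in\N}\Bigl|\Pro(\tau_x>n)-\E\Bigl[\exp\bigl(-C_0De^{L(n-\nu(x))}\bigr)\Bigr]\Bigr|=0 .$$
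In particular, $\tau_x-\nu(x)$ is tight as $x\to\infty$.
\end{Theo}

\begin{Rem}
Suppose that there is no immigration, that each parasite is duplicated, and that each copy goes to a uniformly chosen daughter. Then $Y$ is binomial $\mathcal B(2,1/2)$, $Z=2-Y$ and $\beta=-1/2-\log2$. Hence, if $X_1\geq1$,
$$\frac{4M_n}n-n\log2+(2+\log2)\log n$$
converges in law. For Poisson offspring and $c=d$, we find $\beta=2c-1/2-(\log2)/3$.
\end{Rem}

\begin{Rem}
The edge crossing numbers of simple random walk on the binary tree correspond to $\Pro(Y=i,Z=j)=\binom{i+j}i3^{-i-j-1}$ and $c=d=0$. Then $\sigma^2=2$, $\mu=6$ and $\beta=-1/2$, and $\{\tau_x>n\}$ is the event that $x$ excursions cover the tree of depth $n$. In this known case, the two theorems give back the logarithmic corrections of \cite{BL} and of \cite{CLS,DRZ}.
\end{Rem}

\section{Proof of Lemma \ref{onestep}}

We treat $\Delta=\Delta_2$, the other daughter being similar. If $r=0$, then $\Delta=2\sqrt{\veps_2}$ and (i) follows from (H.2). Let $r=2\sqrt x\geq2$ and
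$$\zeta=\frac1{\sqrt x}\Bigl(\sum_{i=1}^x(Y_{1,i}-1)+\veps_2\Bigr).$$
Since $(r+\Delta)^2=r^2+2r\zeta$ and $\Delta\geq-r$, we have
\begin{equation}\label{ident}
\Delta=\zeta-\frac{\Delta^2}{2r}\qquad\text{and}\qquad|\Delta|\leq2|\zeta| .
\end{equation}
Bernstein's inequality gives $\Pro(|\zeta|>y)\leq C\exp(-\gamma\min(y^2,ry))$. This proves (i) for $y\leq r$. For $y>r$, the inequality $|\Delta|>y$ forces $\Delta>y$, hence $\zeta>y^2/(2r)$, and (i) follows again.

By (i), it is enough to prove (ii) for large $r$. Expanding the logarithmic Laplace transforms of $Y-1$ and $\veps_2$ at the origin, we get
$$\log\E[e^{\lambda\zeta}]=\frac{\lambda^2\sigma_a^2}2+\frac1r\Bigl(2c\lambda+\frac{\mu_a\lambda^3}3\Bigr)+O(r^{-2}),$$
uniformly for $\lambda$ in a bounded subset of the complex plane. By Cauchy's formula we may differentiate twice, so that
$$\E[\zeta^2e^{\lambda\zeta}]=e^{\lambda^2\sigma_a^2/2}(\sigma_a^2+\lambda^2\sigma_a^4)+O(r^{-1}).$$
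By \eqref{ident}, $|\Delta^2-\zeta^2|\leq6|\zeta|^3/r$, and therefore
$$\Bigl|e^{\lambda\Delta}-e^{\lambda\zeta}\Bigl(1-\frac{\lambda\zeta^2}{2r}\Bigr)\Bigr|\leq Cr^{-2}e^{C|\zeta|}.$$
It follows that $\E_r[e^{\lambda\Delta}]=e^{\lambda^2\sigma_a^2/2}(1+\kappa_a(\lambda)/r+O(r^{-2}))$, where
$$\kappa_a(\lambda)=\lambda\Bigl(2c-\frac{\sigma_a^2}2\Bigr)+\lambda^3\Bigl(\frac{\mu_a}3-\frac{\sigma_a^4}2\Bigr).$$
Adding the two daughters, we obtain (ii) with
$$\kappa(\lambda)=e^{-\Lambda(\lambda)}\bigl(e^{\lambda^2\sigma_a^2/2}\kappa_a(\lambda)+e^{\lambda^2\sigma_b^2/2}\kappa_b(\lambda)\bigr).$$
This function is odd, and $\kappa(\theta)=\beta v$ by \eqref{beta}.

For (iii), we use Zaitsev's multidimensional version \cite{Zaitsev} of the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, applied in the range of $\Gamma$. It states that a sum $\Sigma$ of $x$ i.i.d.\ centered vectors with an exponential moment can be coupled with a centered Gaussian vector $\Sigma'$ of the same covariance so that $\E[\exp(\gamma\|\Sigma-\Sigma'\|)]\leq Cx^C$. Take $\Sigma=\sum_{i\leq x}(Y_{1,i}-1,Z_{1,i}-1)$ and $(\xi_2,\xi_3)=\Sigma'/\sqrt x$. By \eqref{ident},
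$$r|\Delta_i-\xi_i|\leq2\|\Sigma-\Sigma'\|+2\veps_i+\Delta_i^2/2 ,$$
and (iii) follows from (i) and (H.2). \qed

\section{Proof of Lemma \ref{rough}}

Let $\lambda=p\omega\theta$, $\rho=2\sqrt m$, $f(r)=e^{\lambda r}$ and $Qh(r)=\E_r[h(R_2)+h(R_3)]$. By Lemma \ref{onestep}, $Qf\leq Cf$ everywhere and $Qf(r)\leq Bf(r)$ for $r\geq\rho$, where
$$B=\exp\bigl(\Lambda(\lambda)+C/\sqrt m\bigr)\geq e^{\Lambda(\theta/2)}>2 .$$
If $\lambda>0$, let $h=f+C'e^{\lambda\rho}$. Then $Qh\leq Bf+(C+2C')e^{\lambda\rho}\leq Bh$ for a large enough constant $C'$, and $f\leq h\leq(1+C'e^{\lambda\rho})f$. If $\lambda<0$, let $h=\min(f,e^{\lambda\rho})$. Then $Qh\leq Qf\leq Bh$ on $[\rho,\infty)$ and $Qh\leq2h$ on $[0,\rho)$, while $e^{\lambda\rho}f\leq h\leq f$. In both cases $Q^mf\leq B^me^{C\sqrt m}f$, which is \eqref{rough1}.

Next, let $y=\omega\theta(R_w-r-\omega vm)$ and $p_\pm=1\pm\gamma_0k^{-1/5}$. We have
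$$e^y\one_{\{|y|\geq\theta k^{4/5}/2\}}\leq e^{-\gamma_0\theta k^{3/5}/2}\bigl(e^{p_+y}+e^{p_-y}\bigr),$$
and $mI(p_\pm)\leq C\gamma_0^2k^{3/5}$. For $\gamma_0$ small enough, \eqref{rough1} gives \eqref{rough2}. The bound for $S_w$ follows from \eqref{I} in the same way. \qed

\section{Proof of Proposition \ref{block}}

We start with a single division. Let $\eta_i=\Delta_i-\xi_i$ and, for large $\rho\in\calR$ and $|\alpha|\leq\sqrt\rho$,
$$N_\rho(\alpha)=\E_\rho\Bigl[\sum_{i=2,3}e^{\omega\theta\xi_i+\alpha\eta_i}\Bigr].$$
Lemma \ref{onestep}(iii) and H\"older's inequality give $\E_\rho[\eta_i^2\exp(\theta|\xi_i|+\sqrt\rho\,|\eta_i|)]\leq C\rho^{-2}\log^2\rho$. Hence
$$N_\rho(\alpha)=e^L+\alpha N_\rho'(0)+O(\alpha^2\rho^{-2}\log^2\rho).$$
The value at $\alpha=\omega\theta$ does not depend on the coupling. By Lemma \ref{onestep}(ii), it equals $\exp(L+\omega\beta v/\rho+O(\rho^{-2}))$. This determines $N'_\rho(0)$ up to $O(\rho^{-2}\log^2\rho)$, and we obtain, for both values of $\omega$,
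\begin{equation}\label{N}
\log N_\rho(\alpha)=L+\frac{\alpha\beta v}{\theta\rho}+O\bigl((1+\alpha^2)\rho^{-2}\log^2\rho\bigr).
\end{equation}

For $0\leq j\leq m$, let $\bar r_j=\bar r+\omega vj\in[vk,2vk]$. We say that $w\in\G_j$ is \emph{regular} if $|R_{w_i}-\bar r_i|\leq3k^{4/5}$ for all $0\leq i<j$. If $|\rho-\bar r_i|\leq3k^{4/5}$ and $|\alpha|\leq\theta k^{1/5}$, then \eqref{N} yields
$$\log N_\rho(\alpha)\leq L+\frac{\alpha\beta v}{\theta\bar r_i}+\frac Ck .$$
Conditioning successively on $\calF_{j-1},\dots,\calF_0$, we deduce that for $j\leq m$ and $|\alpha|\leq\theta k^{1/5}$,
\begin{equation}\label{reg}
\E_r\Bigl[\sum_{w\in\G_j\text{ regular}}e^{\omega\theta S_w-jL}e^{\alpha(R_w-r-S_w)}\Bigr]\leq C\exp\Bigl(\frac{\alpha\beta}\theta\sum_{i<j}\frac v{\bar r_i}\Bigr).
\end{equation}
Now $\sum_{i<m}v/\bar r_i=\log(1+m/k)+O(1/k)$. Taking $j=m$ and $\alpha=\pm\theta k^{1/5}$, we get
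$$\E_r\Bigl[\sum_{w\in\G_m\text{ regular}}e^{\omega\theta S_w-mL}\exp\bigl(k^{1/5}|\calE(w)|\bigr)\Bigr]\leq C .$$
Since $e^{\omega\theta(R_w-r)}\leq Ce^{\omega\theta S_w+|\calE(w)|}$, the regular cells contribute at most $C\exp(-(k^{1/5}-1)\delta_k)\leq C\exp(-k^{1/10})$ to the expectation in the proposition.

If $w\in\G_m$ is not regular, let $j$ be the first index such that $|R_{w_j}-\bar r_j|>3k^{4/5}$. Then $1\leq j<m$, the cell $w'=w_j$ is regular, and
\begin{equation}\label{exit}
|R_{w'}-r-\omega vj|>k^{4/5}.
\end{equation}
We apply \eqref{rough2} up to generation $j$, and \eqref{rough1} with $p=1$ afterwards. The expected sum of the weights $e^{\omega\theta(R_w-r)-mL}$ of the irregular cells is thus at most $Ck\exp(-\gamma k^{3/5}+C\sqrt k)$.

For the Gaussian weights, \eqref{I} shows that it is enough to sum $e^{\omega\theta S_{w'}-jL}$ over $j$ and over the regular $w'\in\G_j$ which satisfy \eqref{exit}. For such a cell, one of $|S_{w'}-\omega vj|$ and $|R_{w'}-r-S_{w'}|$ exceeds $k^{4/5}/2$. The first case contributes at most $Ck\exp(-\gamma k^{3/5})$ by Lemma \ref{rough}. The second contributes at most $Ck\exp(-\theta k^{4/5}/2)$ by \eqref{reg} with $\alpha=\pm\theta$. This proves the proposition. \qed

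\section{Proof of Lemma \ref{cross}}

We first show that, for large $r\in\calR$ and $m=\lfloor r/(2v)\rfloor$,
\begin{equation}\label{step}
\Pro_r\bigl(\omega(R_w-r)\geq vm-C\log r\text{ for some }w\in\G_m\bigr)\geq1-C/r .
\end{equation}
Let $j=\lceil\log_2m\rceil$. By a Gaussian union bound, $V\leq Cj$ on $\G_j$ with probability at least $1-1/m$. We apply the lower bound of (G.2) to the $2^j\geq m$ independent subtrees rooted in $\G_j$. This gives $\min_{\G_m}V\leq C\log m$ with probability at least $1-1/m-(1-\gamma)^m$. As $S$ and $-S$ have the same law, with probability at least $1-C/r$ some $w\in\G_m$ satisfies $e^{\omega\theta S_w-mL}\geq m^{-C}$. We now use Proposition \ref{block}, with $k=\lfloor r/v\rfloor$ if $\omega=1$ and $k=m$ if $\omega=-1$. By Markov's inequality, the probability that one of these cells has $|\calE(w)|>1$ is at most $Cm^C\exp(-m^{1/10})$. This proves \eqref{step}.

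Fix a large $r_*$ and let $r_0=r\geq r_*$. We iterate \eqref{step}, restarting each time from the successful cell with the smallest label. Let $r_i$ be the successive values of $R$ and $m_i=\lfloor r_i/(2v)\rfloor$.

For $\omega=1$, we have $r_{i+1}\geq r_i+vm_i-C\log r_i\geq4r_i/3$. All the steps succeed with probability at least $1-C/r_*\geq1/2$. Let $n_i=m_0+\dots+m_{i-1}$. For $j<i$, $r_j\leq4vn_i$, so that $i\leq C\log n_i$ and $r_i\geq vn_i-C\log^2n_i$. This proves \eqref{up} for $r\geq r_*$. By (H.1), $\Pro(Y\geq2)>0$. Hence, from $0<r<r_*$, level $r_*$ is reached in a bounded number of generations with probability bounded below, and \eqref{up} follows.

For $\omega=-1$, we have $r_{i+1}\leq r_i-vm_i+C\log r_i\leq2r_i/3$, and we stop as soon as $r_i<r_*$. The sum of $1/r_i$ over the attempted steps is at most $3/r_*$, so they all succeed with probability at least $1/2$. Summing the inequalities shows that they last at most $r/v+C\log^2r$ generations. Finally, (H.1) implies that $\Pro(Y=0)>0$ and $\Pro(Z=0)>0$. Under (H.3), a cell with $R_u<r_*$ therefore has a parasite-free daughter with probability bounded below. This proves \eqref{down}. \qed

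\section{Proof of Theorem \ref{thmax}}

In this section, the constants may also depend on $X_1$. For $1\leq k\leq|u|$, let
$$U^k(u)=U(u_k)+V(u)-V(u_k).$$
Thus $U^k$ follows the BINAR process up to generation $k$ and the Gaussian walk afterwards. For $k<\ell\leq2k$, let
$$B_{k,\ell}=\{w\in\G_\ell:|U(w)-U^k(w)|>\delta_k\}\qquad\text{and}\qquad y_k=k^{1/10}/2 .$$

\begin{Lem}\label{bad}
For $k$ large enough and $k<\ell\leq2k$,
$$\E\Bigl[\sum_{w\in B_{k,\ell}}\bigl(\Psi(U(w)-y_k)+\Psi(U^k(w)-y_k)\bigr)\Bigr]\leq C\exp(-k^{1/10}/3).$$
\end{Lem}

\begin{proof}
Let $m=\ell-k$ and $A_k=\E[\sum_{w\in\G_k}e^{-U(w)}]$, which is finite by \eqref{rough1}. If $w\in\G_\ell$ and $w'=w_k$, then
$$e^{-U(w)}=e^{-U(w')}(k/\ell)^\beta e^{\theta(R_w-R_{w'})-mL},\qquad e^{-U^k(w)}=e^{-U(w')}e^{\theta(S_w-S_{w'})-mL},$$
and $U^k(w)-U(w)$ is the quantity $\calE(w)$ of the subtree rooted at $w'$. We condition on $\calF_k$. When $|R_{w'}-vk|\leq k^{4/5}$, we apply Proposition \ref{block} with $\omega=1$. For the other cells $w'$, the expected sum of $e^{-U(w')}$ is at most $Ck^{-\beta}\exp(-\gamma k^{3/5})$ by \eqref{rough2}, and passing to their descendants costs a factor $Ce^{C\sqrt k}$ by \eqref{rough1}. Consequently,
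\begin{equation}\label{badw}
\E\Bigl[\sum_{w\in B_{k,\ell}}\bigl(e^{-U(w)}+e^{-U^k(w)}\bigr)\Bigr]\leq C(1+A_k)\exp(-k^{1/10}).
\end{equation}
Since $\E[\sum_{w\in\G_\ell}e^{-U^k(w)}]=A_k$, this implies that $1+A_\ell\leq(1+A_k)(1+C\delta_k)$. As $\bar\delta_k<\infty$, the sequence $(A_k)$ is bounded. To conclude, we combine \eqref{badw} with $|\G_\ell|\leq4^k$ and the inequality $\Psi(x-y_k)\leq(1+k^2)e^{y_k-x}+\Psi(k^2)$, valid for all $x\in\R$.
\end{proof}

\noindent\textbf{First part: construction of $W$.} By (G.1), for $\ell\geq k$,
$$W_k:=\sum_{w\in\G_k}e^{-U(w)}D_w=\sum_{w\in\G_\ell}e^{-U^k(w)}D_w .$$
Let $H_{k,\ell}=\sum_{w\in B_{k,\ell}}(e^{-U(w)}+e^{-U^k(w)})D_w$. By (G.1) again, $\E[\min(1,e^{-x}D)]\leq2\varphi(e^{-x})\leq C\Psi(x)$. Conditioning on $\calF_\ell$ and using Lemma \ref{bad}, we get
$$\Pro(H_{k,\ell}>e^{-y_k})\leq\E[\min(1,e^{y_k}H_{k,\ell})]\leq C\exp(-k^{1/10}/3).$$
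By the Borel--Cantelli lemma, a.s.\ for all large $k$ and all $k<\ell\leq2k$,
$$e^{-\delta_k}W_k-e^{-y_k}\leq W_\ell\leq e^{\delta_k}W_k+e^{-y_k}.$$
Iterating along $k,2k,4k,\dots$, we find that a.s.\ for all large $k$ and all $\ell>k$,
$$e^{-\bar\delta_k}W_k-Ce^{-y_k}\leq W_\ell\leq e^{\bar\delta_k}(W_k+Ce^{-y_k}).$$
Hence $W_k$ converges a.s.\ to a finite limit $W$, and
\begin{equation}\label{Wsmall}
W_k\leq Ce^{-y_k}\quad\text{for all large $k$, a.s.\ on }\{W=0\}.
\end{equation}

\noindent\textbf{Second part: convergence in law.} Let $g\in\calC$ vanish on $(-\infty,-A]$. Fix a large $K$, with $\bar\delta_K\leq1$, and let $n>K$. We cut $[K,n]$ into blocks $[k,\ell]$ at the points $K,2K,4K,\dots$ which are smaller than $n$. Let $\Omega_{K,n}$ be the event that, for each block $[k,\ell]$ and each $u\in\G_n$ with $u_\ell\in B_{k,\ell}$,
$$\min(U^k(u),U^\ell(u))>t_n+A+2 .$$
After generation $\ell$, both $U^k$ and $U^\ell$ have the increments of $V$. Moreover, $t_n-t_{n-\ell}+A+2\leq t_\ell+A+2\leq y_k$ if $K$ is large. Conditioning on $\calF_\ell$, we deduce from (G.2) and Lemma \ref{bad} that
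\begin{equation}\label{Omega}
\sup_{n>K}\Pro(\Omega_{K,n}^c)\leq C\sum_{j\geq0}\exp\bigl(-(2^jK)^{1/10}/3\bigr),
\end{equation}
which goes to zero as $K\to\infty$.

Assume that $\Omega_{K,n}$ holds. If one of $U^k(u)$ and $U^\ell(u)$ is at most $t_n+A+2$, then $u_\ell\notin B_{k,\ell}$, so they differ by at most $\delta_k$. We run through the blocks forwards or backwards, and recall that $U^n=U$ on $\G_n$. This shows that $|U(u)-U^K(u)|\leq\bar\delta_K$ whenever $\min(U(u),U^K(u))\leq t_n+A+1$. Therefore, for all $u\in\G_n$,
\begin{equation}\label{sandw}
g(t_n-U^K(u)-\bar\delta_K)\leq g(t_n-U(u))\leq g(t_n-U^K(u)+\bar\delta_K).
\end{equation}
On the other hand, conditioning on $\calF_K$ gives, for all $z\in\R$,
$$\E\Bigl[\prod_{u\in\G_n}\bigl(1-g(t_n-U^K(u)+z)\bigr)\Bigr]=\E\Bigl[\prod_{w\in\G_K}\bigl(1-T_{n-K}g(t_n+z-U(w))\bigr)\Bigr].$$
By \eqref{Tlim}, this converges to $\E[\exp(-J(g)e^zW_K)]$. We let $n$ and then $K$ go to infinity in \eqref{Omega} and \eqref{sandw}, and obtain
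\begin{equation}\label{laplace}
\lim_{n\to\infty}\E\Bigl[\prod_{u\in\G_n}\bigl(1-g(t_n-U(u))\bigr)\Bigr]=\E\bigl[e^{-J(g)W}\bigr]=\E\Bigl[\prod_{x\in\calP(W)}(1-g(x))\Bigr].
\end{equation}

For $g=\one_{(y,\infty)}$, we have $J(g)=C_*e^{-y}$, which gives the limit law of $\max_{\G_n}(t_n-U)$. Next, take $g=1-e^{-f}$, where $f$ is bounded, continuous, nondecreasing and zero on a left half-line. These functions $f$ form a convex cone, so \eqref{laplace} gives the joint convergence in law of the sums $\sum_uf(t_n-U(u))$. Every compactly supported $C^1$ function is a difference of two of them. Hence $\sum_{u\in\G_n}\delta_{t_n-U(u)}$ converges in law to $\calP(W)$. Finally, since $v=\theta s^2$ and $L=\theta v$,
$$\widetilde X_u=\frac32\log n-U(u)+\frac{(\beta\log n-U(u))^2}{2Ln}.$$
Thus $\widetilde X_u$ is obtained from $t_n-U(u)$ by a map which is increasing on the range of possible values and converges to the identity locally uniformly. This proves \eqref{gumbel} and the convergence of the extremal process.

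\smallskip
\noindent\textbf{Third part: identification and positivity of $W$.} By the second part, $\min_{\G_k}U$ goes to infinity in probability. It follows from (G.1) that
$$\E[e^{-W_k}|\calF_k]=\prod_{w\in\G_k}\bigl(1-\varphi(e^{-U(w)})\bigr)=\exp\Bigl(-(c_1+o_\Pro(1))\sum_{w\in\G_k}U(w)e^{-U(w)}\Bigr).$$
The left-hand side converges to $e^{-W}$ in $L^1$, because $W_k\to W$ a.s.\ and $W$ is $\calF_\infty$-measurable. The same computation with $V$ in place of $U$ gives $D=c_1D$, so $c_1=1$ and \eqref{shift} holds. Outside $\Omega_*$, we eventually have $U=Lk+\beta\log k$ on $\G_k$. As $L>\log2$, \eqref{shift} shows that $W=0$ a.s.\ on $\Omega_*^c$.

Let $\calA$ be the event that $\min_{\G_k}U\leq\log^3k$ for infinitely many $k$. By \eqref{up}, $\Pro(\calA|\calF_n)\geq\gamma$ on $\{M_n>0\}$. L\'evy's zero-one law then implies that $\Omega_*\subset\calA$ a.s. For $N$ large, let $k_N$ be the first $k\geq N$ such that $\min_{\G_k}U\leq\log^3k$, and let $w$ be the minimizer with the smallest label. On $\{k_N<\infty\}$, the conditional law of $D_w$ given $\calF_{k_N}$ is that of $D$, and $W_{k_N}\geq\exp(-\log^3k_N)D_w$. If the inequality in \eqref{Wsmall} holds for all $k\geq N$, this forces $D_w\leq1/N$. Hence
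$$\Pro(\calA\cap\{W=0\})\leq\lim_{N\to\infty}\Pro(D\leq1/N)=0,$$
and the proof of Theorem \ref{thmax} is complete. \qed

\section{Proof of Theorem \ref{thzero}}

Let $q_k(r)=\Pro_r(\tau\leq k)$. By \eqref{model}, the process is monotone in $X_1$, so $q_k$ is nonincreasing on $\calR$. We extend it to $\R$ by $q_k(r)=q_k(r^+)$, where $r^+$ is the smallest element of $\calR\cap[r,\infty)$. For $k\geq1$, consider the nondecreasing function
$$g_k(x)=q_k\Bigl(\frac{Lk-\beta\log k-x}\theta\Bigr),\qquad x\in\R .$$
We shall prove that, for some $C_0\in(0,\infty)$ and all $z\in\R$,
\begin{equation}\label{goal}
\lim_{n\to\infty}g_n(t_n+z)=\varphi(C_0e^z).
\end{equation}
We have $\one_{\{\tau\leq k\}}\leq\sum_{|w|\leq k}e^{-p\theta R_w}$. Hence \eqref{rough1}, \eqref{I} and \eqref{subadd} give, for $1/2\leq p\leq2$ and $m\geq0$,
\begin{equation}\label{apriori}
g_k(x)\leq e^{px+kI(p)+C\sqrt k}\qquad\text{and}\qquad T_mg_k(x)\leq e^{px+(k+m)I(p)+C\sqrt k}.
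\end{equation}
For a large enough constant $C_1$, let
$$h_k(x)=\min\bigl(1,\ C_1e^{x-k^{1/10}},\ e^{2x+C_1k}\bigr).$$

\begin{Lem}\label{compare}
For $k$ large enough, $1\leq m\leq k$, $\ell=k+m$ and $x\in\R$,
$$T_mg_k(x-2\delta_k)-h_k(x)\leq g_\ell(x)\leq T_mg_k(x+2\delta_k)+h_k(x).$$
\end{Lem}

\begin{proof}
Let $E(x)$ be the larger of $g_\ell(x)-T_mg_k(x+2\delta_k)$ and $T_mg_k(x-2\delta_k)-g_\ell(x)$. By \eqref{apriori} with $p=2$, $E(x)\leq\min(1,e^{2x+Ck})$. Let $A'_k=\sup_xe^{-x}g_k(x)$, which is finite by \eqref{apriori}. We claim that
\begin{equation}\label{claim}
E(x)\leq C(1+A'_k)e^{x-k^{1/10}}.
\end{equation}
This is enough. Indeed, $T_mg_k(x)\leq A'_ke^x$, so \eqref{claim} gives $1+A'_\ell\leq(1+A'_k)(1+C\delta_k)$, and $(A'_k)$ is bounded.

If $|x|>\theta k^{4/5}$, we use \eqref{apriori} with $p=1-\gamma_0k^{-1/5}\operatorname{sign}(x)$ and $\gamma_0$ small. It gives $E(x)\leq C\exp(x-\gamma k^{3/5})$, which implies \eqref{claim}.

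If $|x|\leq\theta k^{4/5}$, let $r=((L\ell-\beta\log\ell-x)/\theta)^+$. Then $g_\ell(x)=q_\ell(r)$ and $|r-v\ell|\leq2k^{4/5}$. The gaps of $\calR$ near $r$ are $O(1/k)$, so $x'=L\ell-\beta\log\ell-\theta r$ satisfies $|x'-x|\leq C/k$. We work under $\Pro_r$, with the notation of Proposition \ref{block} for $\omega=-1$. Let $V^-(w)=L|w|+\theta S_w$, which has the same law as $V$. For $w\in\G_m$, we have $q_k(R_w)=g_k(x_w)$, where
$$x_w=x'-mL-\theta(R_w-r)+\beta\log(\ell/k)=x'-V^-(w)-\calE(w).$$
By the branching property at generation $m$ and \eqref{rough1},
$$0\leq q_\ell(r)-\Bigl(1-\E_r\Bigl[\prod_{w\in\G_m}(1-g_k(x_w))\Bigr]\Bigr)\leq q_m(r)\leq e^{-\theta r+mL+C\sqrt k}\leq Ce^{x-\gamma k}.$$
When $|\calE(w)|\leq\delta_k$, the value $g_k(x_w)$ lies between $g_k(x-2\delta_k-V^-(w))$ and $g_k(x+2\delta_k-V^-(w))$. A union bound over the remaining cells yields
$$E(x)\leq Ce^{x-\gamma k}+A'_k\,\E_r\Bigl[\sum_{w\in\G_m}\bigl(e^{x_w}+e^{x-V^-(w)}\bigr)\one_{\{|\calE(w)|>\delta_k\}}\Bigr].$$
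By Proposition \ref{block}, the last expectation is at most $C\exp(x-k^{1/10})$, which proves \eqref{claim}.
\end{proof}

We next show that the error $h_k$ stays small at the front, whatever the number of Gaussian generations applied to it.

\begin{Lem}\label{propag}
For $k$ large enough, $N\geq0$ and $z\leq k^{1/10}/2$,
$$T_Nh_k(t_N+z)\leq C\exp(-k^{1/10}/5).$$
\end{Lem}

\begin{proof}
Let $i\in\mathbb Z$, $y\geq0$ and $j=\lfloor y^2\rfloor+1$. The lower bound of (G.2) gives, for all $x$,
$$e^{-y}\one_{[-i,\infty)}(x)\leq\gamma^{-1}F_j(x+i+t_j-y).$$
We apply $T_N$ and use \eqref{subadd} together with $T_NF_j=F_{N+j}$. The upper bound of (G.2) implies that $F_n(t_n+x)\leq Ce^{x/2}$ for all $n$ and $x$. As $t_N\leq t_{N+j}$, we get
$$T_N\bigl(e^{-y}\one_{[-i,\infty)}\bigr)(t_N+z)\leq CF_{N+j}(t_N+z+i+t_j-y)\leq C(1+y)^{3/2}e^{(z+i-y)/2}.$$
Now let $P=\lfloor k^{1/10}\rfloor$ and $y(i)=i+\max(P,i-C_1k)$, which is nonnegative for $i\geq-P$. By the definition of $h_k$,
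$$h_k\leq C\sum_{i\geq-P}e^{-y(i)}\one_{[-i,\infty)}.$$
Using \eqref{subadd} once more, we obtain
$$T_Nh_k(t_N+z)\leq Ce^{z/2}\sum_{i\geq-P}(1+y(i))^{3/2}e^{-\max(P,i-C_1k)/2}\leq Ck^{5/2}e^{(z-P)/2},$$
and the lemma follows.
\end{proof}

\noindent\textbf{End of the proof of Theorem \ref{thzero}.} Fix a large $K$, let $n>K$, and cut $[K,n]$ into dyadic blocks $[k,\ell]$ as in the previous section. We apply $T_{n-\ell}$ to Lemma \ref{compare}. By \eqref{subadd},
$$T_{n-k}g_k(x-2\delta_k)-T_{n-\ell}h_k(x)\leq T_{n-\ell}g_\ell(x)\leq T_{n-k}g_k(x+2\delta_k)+T_{n-\ell}h_k(x).$$
If $x\leq t_n+K^{1/10}/4+1$, then $x-t_{n-\ell}\leq t_\ell+K^{1/10}/4+1\leq k^{1/10}/2$, so Lemma \ref{propag} bounds the error terms. In addition, $\tilde g_K=g_K\one_{[-K^2,\infty)}$ belongs to $\calC$, and $\tilde g_K\leq g_K\leq\tilde g_K+h_K$ by \eqref{apriori} with $p=2$. Summing over the blocks, we find a sequence $e_K\to0$ such that, for all $n>K$ and $z\leq K^{1/10}/4$,
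$$T_{n-K}\tilde g_K(t_n+z-e_K)-e_K\leq g_n(t_n+z)\leq T_{n-K}\tilde g_K(t_n+z+e_K)+e_K .$$
Let $J_K=J(\tilde g_K)$. By \eqref{Tlim}, for $z\leq K^{1/10}/4$,
\begin{equation}\label{final}
\begin{split}
\varphi(J_Ke^{z-e_K})-e_K&\leq\liminf_{n\to\infty}g_n(t_n+z)\\
&\leq\limsup_{n\to\infty}g_n(t_n+z)\leq\varphi(J_Ke^{z+e_K})+e_K .
\end{split}
\end{equation}
The function $\varphi$ is continuous on $[0,\infty]$, with $\varphi(0)=0$ and $\varphi(\infty)=1$. Hence \eqref{goal} holds for any limit point $C_0\in[0,\infty]$ of $(J_K)$.

It remains to rule out the two extreme values. Fix $K$ with $e_K<1/2$. Since $J_K<\infty$, the right-hand side of \eqref{final} is smaller than one for $z$ negative enough, so $C_0<\infty$. On the other hand, \eqref{down} shows that $g_K(x)\geq\gamma$ for $x\geq C\log^2K$. By \eqref{J}, $J_K\geq\gamma\exp(-C\log^2K)$. The left-hand side of \eqref{final} is therefore positive for $z=K^{1/10}/4$ and $K$ large, so $C_0>0$.

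The functions in \eqref{goal} are nondecreasing, and the limit is a continuous distribution function. The convergence is thus uniform in $z$. Finally, if the ancestor carries $x$ parasites, then $\Pro(\tau_x\leq n)=g_n(t_n+z)$ with $z=Ln-\beta\log n-t_n-2\theta\sqrt x$. When $x\to\infty$ and $n-\nu(x)$ stays bounded, $z=L(n-\nu(x))+o(1)$. This proves the theorem uniformly over bounded values of $n-\nu(x)$. Monotonicity in $n$ extends it to all $n$. \qed

\end{document}
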